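# A SHORT PROOF OF THE UNITARY STAGNATION THEOREM FOR GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zavorin, O'Leary, and Elman showed that a unitary matrix with distinct eigenvalues has a right-hand side on which GMRES completely stagnates if and only if the eigenvalues are equally spaced on the unit circle. We prove the harder direction with one identity, which shows that all coefficients of the characteristic polynomial except the first and last are zero. The proof needs no lemmas and does not assume distinct eigenvalues. The same identity gives a necessary condition for partial stagnation of unitary matrices and an analogue of the theorem for nonsingular matrices. We also give short derivations of the same authors' stagnation system and of their criterion for $2\times2$ matrices with distinct nonzero eigenvalues.

**Key words.** GMRES, stagnation, unitary matrices, characteristic polynomial.

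## 1. Introduction

GMRES [12] solves a nonsingular $n\times n$ system $Ax=b$ by minimizing the residual over Krylov subspaces of increasing dimension. Started from $x_0=0$, it may return $x_1=\cdots=x_m=0$. This is called *$m$-step stagnation*, or *complete stagnation* when $m=n-1$.

The standard example of complete stagnation is a unitary matrix with equally spaced eigenvalues [9]. Zavorin, O'Leary, and Elman proved that there are no other unitary examples [13, Theorem 5.4]. We take this as their main theorem; it leads the list of results in the abstract of the journal version [14]. Their proof passes through a nonlinear system in eigenvector coordinates, a trigonometric formula for its right-hand side, and a case analysis of integer parameters. Later work treats stagnation for real matrices [7, 8] and normal matrices [4], and describes all unitary problems with given residual norms [2]. The theorem can also be deduced from that description.

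Our proof evaluates the coefficients of the characteristic polynomial directly. The device is classical in quadrature, where one applies a rule to multiples of its own node polynomial. On the unit circle this leads to the para-orthogonal polynomials of Jones, Njåstad, and Thron [3]. We borrow the idea but use no result of that theory.

Section 2 records what stagnation means in terms of inner products. Section 3 proves the theorem and compares the proof with earlier ones. Section 4, which the main proof does not use, treats matrices that need not be unitary. Result numbers quoted from Zavorin, O'Leary, and Elman refer to [13].

## 2. The Stagnation Condition

We use the following conventions.

1. The matrix $A\in\mathbb C^{n\times n}$ is nonsingular, and $n\ge2$.
2. The vector $b\in\mathbb C^n$ has Euclidean norm 1, the initial guess is zero, and arithmetic is exact.
3. The characteristic polynomial of $A$ is $\chi(z)=\det(zI-A)=\sum_{k=0}^n c_kz^k$, with $c_n=1$.

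The iterate $x_m$ minimizes $\|b-Ax\|$ over $\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$. Thus $Ax_m$ is the orthogonal projection of $b$ onto $\operatorname{span}\{Ab,\dots,A^mb\}$, and it is zero exactly when $b$ is orthogonal to that space. Since these spaces are nested, GMRES$(A,b)$ stagnates for $m$ steps if and only if

$$
b^HA^kb=0,\qquad k=1,\dots,m. \tag{2.1}
$$

This well-known condition is also the starting point in [13].

## 3. Complete Stagnation of Unitary Matrices

**THEOREM 3.1.** *Let $A\in\mathbb C^{n\times n}$ be unitary. Then GMRES$(A,b)$ completely stagnates for some $b$ if and only if the eigenvalues of $A$, counted with multiplicity and suitably ordered, are*

$$
\lambda_j=e^{i(\phi+2\pi(j-1)/n)},\qquad j=1,\dots,n, \tag{3.1}
$$

*for some real $\phi$.*

*Proof.* Suppose (2.1) holds with $m=n-1$. Since $A^H=A^{-1}$, conjugation gives $b^HA^kb=0$ for all $0<|k|<n$. As $\chi(A)=0$, for $0<j<n$ we have

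$$
0=b^HA^{-j}\chi(A)\,b=\sum_{k=0}^n c_k\,b^HA^{k-j}b=c_j. \tag{3.2}
$$

Hence $\chi(z)=z^n+c_0$. Its roots have modulus 1, so they are of the form (3.1).

Conversely, assume (3.1). Take orthonormal eigenvectors $v_1,\dots,v_n$ and put $b=(v_1+\cdots+v_n)/\sqrt n$. For $0<k<n$, summing a geometric series gives $b^HA^kb=\frac1n\sum_j\lambda_j^k=0$, which is (2.1). □

The only matrix theory used is that a unitary matrix has an orthonormal basis of eigenvectors. Even $\chi(A)=0$ follows from this, because $\chi(A)v_j=\chi(\lambda_j)v_j=0$.

### 3.1. Comparison with Earlier Proofs

The converse direction is the standard example [9], so the comparison concerns necessity. We know of three other routes.

(i) *The original proof.* In [13] the Krylov matrix is factored, a Vandermonde matrix is inverted, and the resulting products are written in half-angle form (Lemma 5.5). Requiring them to be real gives a linear system for the eigenvalue angles with unknown integer parameters. That system is solved and the unwanted integers are excluded (Lemma 5.6). Even and odd $n$ need different formulas. Identity (3.2) replaces all of these steps.

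(ii) *Schur parameters.* The Arnoldi process reduces $A$ to a unitary Hessenberg matrix, which is a product of elementary factors with parameters $\gamma_k$. The residuals $r_k=b-Ax_k$ satisfy $\|r_k\|^2/\|r_{k-1}\|^2=1-|\gamma_k|^2$; see [2] and [1, Lemmas 2.1 and 2.3]. Complete stagnation forces $\gamma_1=\cdots=\gamma_{n-1}=0$, and the Szegő recurrence then gives $\chi$. This deduction is brief, but it rests on the reduction, the parametrization, and the residual formula. None of these is needed above.

(iii) *The cyclic shift.* Removing the general theory from (ii) leaves an elementary argument, which we regard as folklore and which is the simplest alternative we know. One checks that $b,\dots,A^{n-1}b$ are orthonormal and counts dimensions to see that they form a basis. One then shows that $A^nb$ is a multiple of $b$ and computes the spectrum of the resulting weighted shift.

Our proof starts from the same inner products as (iii), but it constructs no basis, determines no matrix representation, and leaves no spectrum to compute. The saving in length over (iii) is modest, since that argument is already short. The omitted steps are also the ones that limit it. Without the dimension count, (3.2) applies to partial stagnation (Proposition 3.2). Without orthonormality, it applies to nonunitary matrices (Corollary 4.3).

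This comparison covers the three arguments just described. We have not examined the proofs in [4, 7, 8], and our account of [2] follows [1].

### 3.2. Partial Stagnation

**PROPOSITION 3.2.** *Let $A$ be unitary and let $n/2\le m\le n-1$. If GMRES$(A,b)$ stagnates for $m$ steps, then $c_j=0$ for $n-m\le j\le m$.*

*Proof.* We have $b^HA^kb=0$ for $0<|k|\le m$. For the stated $j$, every exponent $k-j$ in (3.2) lies in $[-m,m]$, so (3.2) still holds. □

## 4. Stagnation of General Matrices

In this section we recover three further results of [13] and identify the role of unitarity in Theorem 3.1. When $A=V\Lambda V^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, we use the notation of [13]:

$$
W=V^HV,\qquad y=V^{-1}b,\qquad Y=\operatorname{diag}(y),\qquad Z_{m+1}=\big(\lambda_j^k\big)_{1\le j\le n,\ 0\le k\le m}.
$$

### 4.1. The Stagnation System

The next statement combines Theorem 2.2 and Corollary 2.3 of [13]. The first part is their computation, done one entry at a time. In the second, Lagrange polynomials replace the cited formula for a Vandermonde inverse.

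**THEOREM 4.1.** *Let $A$ be nonsingular and diagonalizable. Then GMRES$(A,b)$ stagnates for $m$ steps if and only if*

$$
Z_{m+1}^H\bar YWy=e_1=(1,0,\dots,0)^T. \tag{4.1}
$$

*If the eigenvalues are distinct, complete stagnation is equivalent to*

$$
\bar YWy=u,\qquad\text{where}\quad \bar u_j=\prod_{k\ne j}\frac{\lambda_k}{\lambda_k-\lambda_j}. \tag{4.2}
$$

*Proof.* Put $f=\bar YWy$. Then

$$
(A^kb)^Hb=y^H\bar\Lambda^kWy=\sum_j\bar\lambda_j^kf_j,
$$

so (4.1) restates (2.1) together with $\|b\|=1$.

For $m=n-1$, the conjugate of (4.1) says that $\sum_jp(\lambda_j)\bar f_j=p(0)$ for every polynomial $p$ of degree less than $n$. It is equivalent to require this on the Lagrange basis $\ell_j(z)=\prod_{k\ne j}(z-\lambda_k)/(\lambda_j-\lambda_k)$, where it reads $\bar f_j=\ell_j(0)=\bar u_j$. □

The proof shows that $u$ is the unique solution of $Z_n^Hu=e_1$. In particular, $\sum_ju_j=1$. If the eigenvalues are the $n$ distinct $n$th roots of a nonzero number, their power sums of orders $1,\dots,n-1$ vanish, and uniqueness gives

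$$
u_1=\cdots=u_n=1/n. \tag{4.3}
$$

Taking $W=I$, we see that the stagnating vectors in Theorem 3.1 are exactly those with $|v_j^Hb|^2=1/n$ for every $j$.

### 4.2. What Does Unitarity Contribute?

For a normal matrix we may take $W=I$, and (4.2) becomes $|y_j|^2=u_j$. No $u_j$ is zero, so this is solvable exactly when all $u_j$ are positive.

Section 5.2 of [13] asks whether every matrix with the same eigenvalues then stagnates. It proves this for real $V$ by citing a scaling theorem [6, 10]. The variational argument familiar from matrix scaling handles complex $V$ as well, and we claim no novelty for the method. Complex scalings with equal row sums are studied in [11].

**THEOREM 4.2.** *Let $A=V\Lambda V^{-1}$ have distinct nonzero eigenvalues, and suppose $u_j>0$ for every $j$. Then GMRES$(A,b)$ completely stagnates for some $b$. If $V$ is real, $b$ can be chosen real.*

*Proof.* On vectors with no zero entry, define

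$$
g(y)=y^HWy-\sum_ju_j\log|y_j|^2.
$$

If $\mu>0$ is the smallest eigenvalue of $W$, then $g(y)\ge\sum_j(\mu|y_j|^2-u_j\log|y_j|^2)$. Each summand is bounded below and tends to $+\infty$ as $|y_j|$ tends to $0$ or $\infty$. Thus $g$ attains a minimum, at which

$$
0=\frac{\partial g}{\partial\bar y_j}=(Wy)_j-\frac{u_j}{\bar y_j},\qquad j=1,\dots,n.
$$

This is (4.2), and $b=Vy$ satisfies $\|b\|^2=y^HWy=\sum_ju_j=1$. If $V$ is real, minimizing over real $y$ gives the same equations. □

In (3.2), unitarity served only to pass from stagnation for $A$ to stagnation for $A^{-1}$. If both are required, it can be dropped.

**COROLLARY 4.3.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular. There is a vector $b$ for which GMRES$(A,b)$ and GMRES$(A^{-1},b)$ both completely stagnate if and only if $\chi(z)=z^n+c_0$.*

*Proof.* If both stagnate, then $b^HA^kb=0$ for $0<|k|<n$. The Cayley–Hamilton theorem gives $\chi(A)=0$, so (3.2) applies.

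Conversely, let $\chi(z)=z^n+c_0$, where $c_0\neq0$ because $A$ is nonsingular. By (4.3) and Theorem 4.2, GMRES$(A,b)$ completely stagnates for some $b$. Since $A^{-k}=-c_0^{-1}A^{n-k}$, this $b$ also satisfies $b^HA^{-k}b=0$ for $0<k<n$. □

### 4.3. Problems of Size $2\times2$

Section 3 of [13] settles the case $n=2$ using computer algebra and three cases. The outcome can be written as one inequality. By (2.1), it is the elliptical range theorem (see [5]) applied at the origin. We include a direct proof, along the usual lines for that theorem.

**THEOREM 4.4.** *Let $A=V\Lambda V^{-1}\in\mathbb C^{2\times2}$ have distinct nonzero eigenvalues. Suppose the columns of $V$ have norm 1, and let $\kappa=\|V\|_2\|V^{-1}\|_2$. Then GMRES$(A,b)$ completely stagnates for some $b\in\mathbb C^2$ if and only if*

$$
\frac{\kappa+\kappa^{-1}}2\ \ge\ \frac{|\lambda_1|+|\lambda_2|}{|\lambda_1-\lambda_2|}. \tag{4.4}
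$$

*Proof.* After a unitary change of basis,

$$
V=\begin{pmatrix}1&a\\0&s\end{pmatrix},\qquad A=\begin{pmatrix}\lambda_1&t\\0&\lambda_2\end{pmatrix},\qquad t=\frac{(\lambda_2-\lambda_1)a}{s},
$$

with $s>0$ and $|a|^2+s^2=1$. The singular values of $V$ have product $s$, and their squares sum to 2. Hence $(\kappa+\kappa^{-1})/2=1/s$.

A stagnating $b$ has no zero entry, since $\lambda_1\lambda_2\ne0$. It is therefore a multiple of $(\tau,e^{i\psi})^T$ with $\tau>0$, and (2.1) becomes

$$
\lambda_1\tau+\lambda_2/\tau=-te^{i\psi}.
$$

A suitable $\psi$ exists exactly when the two sides have equal modulus. Now

$$
|\lambda_1\tau+\lambda_2/\tau|^2=\big(|\lambda_1|\tau-|\lambda_2|/\tau\big)^2+\big(|\lambda_1|+|\lambda_2|\big)^2-|\lambda_1-\lambda_2|^2,
$$

while $|t|^2=|\lambda_1-\lambda_2|^2(s^{-2}-1)$. The condition is thus

$$
\big(|\lambda_1|\tau-|\lambda_2|/\tau\big)^2=\frac{|\lambda_1-\lambda_2|^2}{s^2}-\big(|\lambda_1|+|\lambda_2|\big)^2. \tag{4.5}
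$$

The left side takes every nonnegative value as $\tau$ ranges over $(0,\infty)$. So (4.5) is solvable exactly when (4.4) holds. □

Taking a square root in (4.5) leaves a quadratic equation for $\tau$, which gives a stagnating $b$ explicitly. For $\lambda_1=1$ and $\lambda_2=\lambda_0e^{i\theta}$ with $\lambda_0>0$, solving (4.4) for $\kappa\ge1$ gives

$$
\kappa\ \ge\ \frac{1+\lambda_0+2\sqrt{\lambda_0}\,|\cos(\theta/2)|}{\sqrt{1-2\lambda_0\cos\theta+\lambda_0^2}},
$$

which contains the three thresholds of [13].

## 5. Conclusions

The classification of completely stagnating unitary matrices follows from the orthogonality condition (2.1), the identity (3.2), and a geometric sum. Distinctness of the eigenvalues is a consequence and need not be assumed. The same identity forces the middle coefficients of the characteristic polynomial to vanish when a unitary problem stagnates for at least $n/2$ steps. Combined with a scaling argument, it characterizes the nonsingular matrices that share a completely stagnating right-hand side with their inverse.
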